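# Multi-period Simulation Optimization with Streaming Input Data: Global Rates for Smooth Nonconvex Objectives

Claude

*Autonomous unpublished manuscript*

We study continuous simulation optimization in which input parameters are estimated from a growing data set and a decision is implemented in every period. For strongly convex problems, He, Shanbhag, and Song obtain expected sub-optimality $O(N_k^{-1})$ from $N_k$ observations. We obtain this rate, relative to the global optimum, for smooth nonconvex objectives on a compact convex set.

If the true objective grows quadratically away from its set of global minimizers, Zooming Stochastic Approximation (**ZoSA**) attains the rate without knowing any curvature or noise constant. Its cumulative simulation effort is $O(N_k)$ with unbiased gradients, and $O(N_k^{3/2})$ with function values and bounded third derivatives. The constant in our error bound is exponential in the dimension in general.

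For objectives that are jointly twice continuously differentiable in the decision and the parameter, no growth assumption is needed at almost every true parameter. The effort then depends on the corank $m$ of the mixed Hessian. The orders above suffice if $m=0$. If $m\ge1$, an elimination scheme needs $N_k^{\max\{2,1+m/2\}}$ and $N_k^{2+m/3}$ replications, respectively, up to logarithms. For each $m$, these exponents are optimal among procedures that observe only the outputs of independent replications.

**Additional Key Words and Phrases:** multi-period simulation optimization, global optimization, quadratic growth, input model risk

## 1 INTRODUCTION

Consider a simulator whose input parameter $\theta^*$ is learned from data that arrive while the real system operates. The operator cannot postpone a decision until the estimate is accurate, and so revises the decision over time. He, Shanbhag, and Song [10] formalize this as *multi-period simulation optimization* (SO). A variant of their motivating application shows why convexity is restrictive.

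- An emergency service positions a mobile ambulance station using the estimated distribution of calls. If calls concentrate in several towns, each town may create a local minimum of the mean response time. A descent method can settle in the wrong town and incur a fixed loss in every later period.

The problem at parameter $\theta$ is

$$\min_{x\in\mathcal X} f(x,\theta),\qquad f(x,\theta)\triangleq\mathbb E_\omega[F(x,\theta,\omega)],\tag{Opt($\theta$)}$$

where $F$ is the simulation output and $\mathcal X\subset\mathbb R^d$.

The main theorems of [10] assume that every $f(\cdot,\theta)$ is $\mu$-strongly convex and that the true optimum is interior. They give expected sub-optimality $O(N_k^{-1})$, where $N_k$ is the data size at period $k$. The cheapest scheme there, **WaSA**, uses $O(N_K)$ replications through period $K$ with unbiased gradients, and $O(N_K^{3/2})$ with simultaneous perturbation (SP) gradients [10, Theorems 4.4 and 5.4]. These bounds require a known $\mu$ and a tuning exponent $\lambda$ chosen for the horizon $K$. Without $\mu$, their **r-ReSA** uses order $\sum_{k\le K}N_k^2$ and $\sum_{k\le K}N_k^3$ replications. Relaxing convexity is left open.

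### 1.1 Literature review

Jiang and Shanbhag [13] couple parameter learning with stochastic approximation (SA) for convex problems. Liu, Lin, and Zhou [15] allow nonconvex objectives with streaming data, for which their guarantees concern stationary points. Fast statistical rates for plug-in decisions with linear objectives are studied in [11, 22]. In particular, Yang and Yuan [22] relate regret to the linearization error of the optimal value function, a quantity that also enters our analysis.

With known inputs, Yakowitz [21] and Dippon [5] combine global search with local SA and prove asymptotic results. Belitser, Ghosal, and van Zanten [3] locate a unique nondegenerate optimum at the optimal sequential rate when the smoothness exceeds $1+\sqrt{1+d/2}$. Wang, Balakrishnan, and Singh [20] and Bartlett, Gabillon, and Valko [2] treat general multimodal functions. At a fixed noise level, their bounds decay no faster than $T^{-1/2}$ in the number $T$ of evaluations. Faster rates are available under gradient dominance [1], which excludes nonglobal local minima.

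We use several established devices: shrinking-ball restarts [14], conditional gradient steps [12], medians of means [16], elimination [20], and chaining [4]. Generic quadratic growth under linear perturbations is known [6], and combining semiconcavity with a nondegenerate mixed Hessian is standard in optimal transport [19]. Our lower bounds nest perturbations of the kinds used in [17, 20], in the manner of the individual lower bounds of [9].

**Gaps.** These works leave two questions open for multi-period SO. (i) Do the rate and effort of [10] survive nonglobal local minima and multiple or boundary optima, with no logarithmic loss and no knowledge of curvature? (ii) If growth is not assumed, what determines the effort needed to keep pace with the data?

### 1.2 Contributions

(i) For smooth problems, we replace strong convexity at every $\theta$ by quadratic growth at $\theta^*$ alone, and drop the interior-optimum condition. **ZoSA** attains the rate and effort orders of **WaSA** at all horizons simultaneously, without knowing $\mu$ (Theorem 4.4).

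(ii) The constant in this bound is exponential in $d$ in general. With unbiased gradients, it is dimension-free if the true objective is convex. It is also dimension-free after a burn-in if the objective is convex near its global minimizers. Its dependence on the condition number is worse than in [10].

(iii) For every jointly $C^2$ objective, under either simulation model of Section 3, we attain $O(N_k^{-1})$ at almost every $\theta^*$. The effort exponent is an explicit function of the rank of $\nabla_x\nabla_\theta f$ at the optima (Theorem 5.4).

(iv) For every rank, that exponent cannot be reduced by a procedure that sees only independent noisy outputs. Each cheaper procedure fails on one fixed objective at almost every $\theta^*$ (Theorem 6.1).

Section 2 describes the problem and algorithms, and Section 3 summarizes the results. Sections 4–6 give the upper and lower bounds, Section 7 gives examples, and Section 8 concludes. Proofs are in the Supplementary Material (SM).

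**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbb B(x,r)$ is a closed ball, and $\widetilde O$ hides powers of logarithms.

## 2 PROBLEM AND ALGORITHM DESCRIPTION

### 2.1 Problem statement

At period $k$, an estimate $\theta_k$ based on $N_k$ observations is available. The positive integers $N_1<N_2<\cdots$ are deterministic but need not be known in advance. A procedure runs simulations and then implements $x_k\in\mathcal X$. Each replication uses fresh random numbers, independent of the data. Define

$$V(\theta)\triangleq\min_{x\in\mathcal X}f(x,\theta),\qquad \Delta(x,\theta)\triangleq f(x,\theta)-V(\theta),\qquad \mathcal X^*\triangleq\arg\min_{x\in\mathcal X}f(x,\theta^*).$$

Our target is $\mathbb E[\Delta(x_k,\theta^*)]=O(N_k^{-1})$. Since $N_k\ge k$, this gives expected cumulative regret $O(\log K)$. *Effort* counts simulation replications only. All ties and arbitrary choices are resolved by measurable rules.

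### 2.2 Algorithm definition

Both algorithms update at $k=1$ and whenever $N_k$ is at least twice its value at the previous update. Otherwise $x_k=x_{k-1}$. An update uses $\theta=\theta_k$ and $N=N_k$, and $x_0\in\mathcal X$ is arbitrary.

**ZoSA** searches balls of decreasing radius. In each ball it runs conditional gradient steps on several subsets, and compares the results by integrating a gradient estimator $\widehat G_n$. The estimator and the parameters are specified in Section 4.

**Algorithm 1 (ZoSA, one update).** Set $y_{J+1}=x_{k-1}$. For $i=J,J-1,\dots,0$:

1. Let $R_i=\mathcal X\cap\mathbb B(y_{i+1},r_i)$. Divide $y_{i+1}+[-r_i,r_i]^d$ into $b_i^d$ congruent closed cubes. Let $\mathcal C_i$ consist of $R_i$ and its nonempty intersections with these cubes.
2. For each $Q\in\mathcal C_i$, choose $v_0\in Q$. For $j=0,\dots,S_i-1$, compute
$$w_j\in\arg\min_{w\in Q}\widehat G_{n_i}(v_j,\theta)^\top w,\qquad v_{j+1}=v_j+\tfrac2{j+2}(w_j-v_j).$$
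Call the final point $v_Q$.
3. Let $y_i$ be a point $v_Q$ with the smallest score
$$\frac1{S_i}\sum_{j=0}^{S_i-1}\widehat G_{n_i}\Big(y_{i+1}+\tfrac j{S_i}(v_Q-y_{i+1}),\theta\Big)^\top(v_Q-y_{i+1}).$$

Return $x_k=y_0$.

Without quadratic growth, a single ball may lose the optimum. Multi-period Successive Elimination (**MuSE**) therefore keeps all competitive regions. For this algorithm, rescale so that $\mathcal X\subseteq[0,1]^d$. A *level-$\ell$ cube* is a closed dyadic subcube of $[0,1]^d$ that has side $h_\ell=2^{-\ell}$ and meets $\mathcal X$. The parameters and surrogates are specified in Definition 5.3.

**Algorithm 2 (MuSE, one update).** Set $\mathcal A_0=\{[0,1]^d\}$ and $x_k=x_{k-1}$. For $\ell=0,1,\dots$:

1. Stop if executing level $\ell$ would bring this update's effort above $T$.
2. For each $Q\in\mathcal A_\ell$, build a surrogate $\hat f_Q$ and compute $a_Q=\min_{Q\cap\mathcal X}\hat f_Q$. Replace $x_k$ by a point attaining $\min_Qa_Q$.
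3. Retain $Q$ if $a_Q\le\min_{Q'}a_{Q'}+Bh_\ell^\beta$. Let $\mathcal A_{\ell+1}$ consist of the level-$(\ell+1)$ children of the retained cubes.

## 3 OVERVIEW OF MAIN RESULTS

**Assumption 1.** The set $\mathcal X$ is nonempty, compact, and convex, with diameter at most a known $D>0$. The compact set $\Theta\subset\mathbb R^q$ contains $\theta^*$ and all $\theta_k$. For some $U<\infty$, $\mathbb E\|\theta_k-\theta^*\|^2\le U/N_k$ for all $k$.

**Assumption 2.** Each $f(\cdot,\theta)$ is continuously differentiable near $\mathcal X$. On $\mathcal X\times\Theta$, $\nabla_xf$ is $L$-Lipschitz in $x$ and $L_\Theta$-Lipschitz in $\theta$.

**Assumption 3.** One of the following simulation models holds.

- **(G)** A replication at $(x,\theta)\in\mathcal X\times\Theta$ returns $G(x,\theta,\omega)$, with mean $\nabla_xf(x,\theta)$ and $\mathbb E\|G-\nabla_xf\|^2\le\sigma^2$. Set $p=1$.
- **(F)** For a known $c_0>0$, replications can be run on $\mathcal X^+\times\Theta$, where $\mathcal X^+=\mathcal X+\mathbb B(0,c_0)$. They return $F$, with variance at most $\sigma^2$. Each $f(\cdot,\theta)$ is $C^3$ near $\mathcal X^+$, with third derivatives bounded on $\mathcal X^+\times\Theta$. Set $p=2/3$.

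Our upper bounds use one of the next two assumptions.

**Assumption 4 (quadratic growth).** For some $\mu>0$ and all $x\in\mathcal X$, $\Delta(x,\theta^*)\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$.

**Assumption 5 (joint smoothness).** The set $\Theta$ is convex with nonempty interior, and $f$ is $C^2$ on an open set containing $\mathcal X\times\Theta$.

Strong convexity implies Assumption 4, so the hypotheses of [10, Theorem 4.4] imply our Assumptions 1–4 with (G). Model (F) is the counterpart of their Assumptions 6–7. Assumption 4 permits any number of local and global minimizers, and Assumption 5 implies Assumption 2.

Under Assumption 5, define the *corank*

$$m(\theta^*)\triangleq\max_{x\in\mathcal X^*}\big\{d-\operatorname{rank}\nabla_x\nabla_\theta f(x,\theta^*)\big\}.$$

It counts the decision directions in which the slope of $f$ does not respond, to first order, to the input parameter. The effort exponents are

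$$\gamma(0)=1/p,\qquad \gamma(m)=\begin{cases}\max\{2,\,1+m/2\}&\text{under (G)},\\ 2+m/3&\text{under (F)},\end{cases}\qquad 1\le m\le d.$$

**Table 1.** Cumulative effort through period $K$ for expected sub-optimality $O(N_k^{-1})$. The first two rows also require an interior optimum.

| Scheme | Condition | Model (G) | Model (F) |
|---|---|---|---|
| **WaSA** [10] | strongly convex, $\mu$ known, $\lambda$ chosen for $K$ | $O(N_K)$ | $O(N_K^{3/2})$ |
| **r-ReSA** [10] | strongly convex, $\mu$ unknown | $O(\sum_kN_k^2)$ | $O(\sum_kN_k^3)$ |
| **ZoSA** | quadratic growth, $\mu$ unknown | $O(N_K)$ | $O(N_K^{3/2})$ |
| **ZoSA** | jointly $C^2$, corank $0$, almost every $\theta^*$ | $O(N_K)$ | $O(N_K^{3/2})$ |
| **MuSE** | jointly $C^2$, corank at most $m$ with $m\ge1$, almost every $\theta^*$ | $\widetilde O(N_K^{\max\{2,1+m/2\}})$ | $\widetilde O(N_K^{2+m/3})$ |

## 4 MULTI-PERIOD SA UNDER QUADRATIC GROWTH

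### 4.1 Gradient estimator

Under (G), let $\bar G_n$ average $n$ independent copies of $G$. Under (F), let it average $n$ independent copies of the SP estimator [18]

$$\frac{F(x+c_nu,\theta,\omega^+)-F(x-c_nu,\theta,\omega^-)}{2c_n}\,u,$$

where $u$ is uniform on $\{-1,1\}^d$ and $c_n=c_0d^{-1/2}n^{-1/6}$. Let $\widehat G_n$ be the coordinatewise median of five independent copies of $\bar G_n$. It costs at most $10n$ replications.

**Lemma 4.1.** *Under Assumptions 1–3, there is $\nu<\infty$ such that, for all $n\ge1$ and $(x,\theta)\in\mathcal X\times\Theta$,*
$$\mathbb E\|\widehat G_n(x,\theta)-\nabla_xf(x,\theta)\|^4\le21\nu^4n^{-2p}.$$
*Under (G), one may take $\nu=\sigma$.*

### 4.2 Rate analysis

**Definition 4.2.** For **ZoSA**, let $J=\lceil\log_4N\rceil$ and

$$r_i=\frac{D2^i}{\sqrt N},\qquad S_i=\lfloor2^{i/4}\rfloor,\qquad b_i=\lfloor2^{i/(4d)}\rfloor,\qquad n_i=\big\lceil(N2^{-2i/3})^{1/p}\big\rceil.$$

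Large balls receive a geometrically small share of the effort. Nevertheless, they are searched more accurately relative to their radius. This is how the schedule adapts to unknown curvature without a logarithmic loss.

**Lemma 4.3 (single-stage error).** *Suppose Assumptions 1–3 hold. Let $\zeta_i$ be the largest value of $\|\widehat G_{n_i}(x,\theta)-\nabla_xf(x,\theta^*)\|$ among the estimates computed in stage $i$. Then*

$$\Delta(y_i,\theta^*)\le\min_{x\in R_i}\Delta(x,\theta^*)+4r_i\zeta_i+\Big(\frac9{S_i}+\chi_i\Big)Lr_i^2,\tag{1}$$

*where $\chi_i=0$ if $f(\cdot,\theta^*)$ is convex on $R_i$, and $\chi_i=2\min\{1,d/b_i^2\}$ otherwise.*

Enlarge $L$ if necessary so that $\kappa\triangleq L/\mu\ge1$, and put

$$H_1=(576\kappa)^8,\qquad H_2=\max\{H_1,(256d\kappa)^{4d}\}.$$

**Theorem 4.4 (ZoSA).** *Suppose Assumptions 1–4 hold, and use Definition 4.2.*

*(i) There is an absolute constant $c$ such that, with $H=H_2$ and for every $k\ge1$,*

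$$\mathbb E[\Delta(x_k,\theta^*)]\le\frac{cL}{N_k}\Big(\frac{L_\Theta^2U}{\mu^2}+\frac{\nu^4}{\mu^4D^2}+D^2H\Big).\tag{2}$$

*(ii) If $f(\cdot,\theta^*)$ is convex on $\mathcal X$, then (2) holds with $H=H_1$. If, for some $\rho>0$, it is convex on $\mathcal X\cap\mathbb B(x^*,\rho)$ for every $x^*\in\mathcal X^*$, then (2) holds with $H=H_1$ whenever $N_k\ge8D^2H_2/\rho^2$.*

*(iii) For every $K$, the first $K$ periods use at most $1600N_K^{1/p}$ replications, $O(N_K^{1/4})$ linear minimizations, and $1+\log_2N_K$ updates.*

For example, with bounded batch sizes and unknown $\mu$, **r-ReSA** uses order $K^3$ replications under (G) and $K^4$ under (F). **ZoSA** uses order $K$ and $K^{3/2}$.

## 5 MULTI-PERIOD SO WITHOUT A GROWTH ASSUMPTION

### 5.1 Regular parameters

Call an interior point $\theta^*$ of $\Theta$ *regular* if there are $v\in\mathbb R^q$ and $A_0<\infty$ such that

$$|V(\theta)-V(\theta^*)-v^\top(\theta-\theta^*)|\le A_0\|\theta-\theta^*\|^2\quad\text{for all }\theta\in\Theta.$$

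**Lemma 5.1.** *Under Assumptions 1 and 5, Lebesgue-almost every point of $\Theta$ is regular. For regular $\theta^*$, let $\psi(x)=\nabla_\theta f(x,\theta^*)-v$. There is $A<\infty$ such that, on $\mathcal X\times\Theta$,*

$$\|\psi(x)\|^2\le4A\,\Delta(x,\theta^*),\tag{3}$$

$$\Delta(x,\theta^*)\le2\Delta(x,\theta)+6A\|\theta-\theta^*\|^2.\tag{4}$$

By (4), it suffices to solve Opt($\theta_k$) to accuracy $1/N_k$. By (3), near-optimal decisions nearly solve $\psi(x)=0$. The rank of the Jacobian of $\psi$ therefore limits the region that must be searched.

**Lemma 5.2.** *Suppose Assumptions 1 and 5 hold and $\theta^*$ is regular.*

*(i) If $m(\theta^*)=0$, then Assumption 4 holds.*

*(ii) Let $m(\theta^*)\le m\le d$ and $\mathcal X\subseteq[0,1]^d$. There is $C<\infty$ such that, for all $s\ge1$ and $\ell\ge0$, at most $Cs^dh_\ell^{-m}$ level-$\ell$ cubes meet $\{x\in\mathcal X:\Delta(x,\theta^*)\le s^2h_\ell^2\}$.*

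### 5.2 Rate analysis

**Definition 5.3.** For **MuSE**, choose $m\in\{1,\dots,d\}$ and set

$$T=\big\lceil N^{\gamma(m)}(\ln 3N)^{4+d/2}\big\rceil,\qquad B=2\lceil8\ln T\rceil+1.$$

A *robust estimate with batch size $n$* is the coordinatewise median of $B$ independent averages of $n$ draws. Fix an anchor $z_Q\in Q\cap\mathcal X$ for each cube. At level $\ell$, the surrogates are built from fresh replications as follows.

- **Under (G),** set $\beta=2$. For $1\le i\le\ell$ and $P\in\mathcal A_i$ with parent $P^-$, robustly estimate $f(z_P,\theta)-f(z_{P^-},\theta)$. Use batch size $(\ell+1)^2h_i^2h_\ell^{-4}$ and the draws
$$G\big(z_{P^-}+\tau(z_P-z_{P^-}),\theta,\omega\big)^\top(z_P-z_{P^-}),\qquad\tau\sim\mathrm{Uniform}(0,1).$$
For $Q\in\mathcal A_\ell$, let $\hat g_Q$ robustly estimate $\nabla_xf(z_Q,\theta)$ with batch size $h_\ell^{-2}$. Define $\hat f_Q(x)$ as $\hat g_Q^\top(x-z_Q)$ plus the estimated increments along the chain from $[0,1]^d$ to $Q$.
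- **Under (F),** set $\beta=3$. Fix $\binom{d+2}2$ nodes $u_j\in\mathbb B(0,c_0)$ on which interpolation by polynomials of degree at most two is unique. Let $\hat f_Q$ be the polynomial of degree at most two that interpolates robust estimates of $f(z_Q+h_\ell u_j,\theta)$, each with batch size $h_\ell^{-6}$.

**Theorem 5.4 (effort by corank).** *Suppose Assumptions 1, 3, and 5 hold and $\theta^*$ is regular, as almost every parameter is.*

*(i) If $m(\theta^*)=0$, then **ZoSA** satisfies $\mathbb E[\Delta(x_k,\theta^*)]=O(N_k^{-1})$ with cumulative effort $O(N_K^{\gamma(0)})$.*

*(ii) If Definition 5.3 is used with $m\ge m(\theta^*)$, then **MuSE** satisfies $\mathbb E[\Delta(x_k,\theta^*)]=O(N_k^{-1})$ with cumulative effort $O\big(N_K^{\gamma(m)}(\ln3N_K)^{4+d/2}\big)$.*

The choice $m=d$ is always valid. The error constants depend on the problem and on $\theta^*$, and need not be bounded over $\Theta$.

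## 6 LOWER BOUNDS ON SIMULATION EFFORT

Take $\mathcal X=[0,1]^d$ and $\Theta=[1/4,3/4]^d$. A procedure may simulate adaptively at any point of $\mathbb R^d\times\Theta$. It observes $\nabla_xf$ under (G), or $f$ under (F), plus independent standard normal noise, and has no other information about $f$. It may randomize and may even be told $\theta^*$. The law of the input data depends measurably on $\theta^*$ and does not depend on $f$.

**Theorem 6.1.** *Fix either simulation model, $0\le m\le d$, and $\gamma'<\gamma(m)$. Suppose that, on every problem, a procedure uses at most $T_k$ replications through period $k$, where $T_k=O(N_k^{\gamma'})$ is deterministic. Then there is an objective satisfying Assumptions 2, 3, and 5, with mixed Hessian of rank $d-m$ everywhere, such that*

$$\limsup_{k\to\infty}N_k\,\mathbb E[\Delta(x_k,\theta^*)]=\infty\quad\text{for almost every }\theta^*\in\Theta.$$

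*For $m=0$, the objective can be taken strongly convex in $x$.*

The objective does not vary with $k$. Hence the exponents in Theorem 5.4 cannot be reduced, even when the error constant may depend on the problem.

## 7 EXAMPLES

**Six-hump camel function.** The test problem in [10, Section 7.4] has two global and four nonglobal local minimizers. Some runs reported there end at the nonglobal ones. The objective is strongly convex near both global minimizers, so compactness gives Assumption 4. If the estimates are projected onto a compact convex set containing $\theta^*$, then Assumptions 1–3 also hold. Theorem 4.4 thus gives global expected sub-optimality $O(N_k^{-1})$ with linear effort.

**An exceptional parameter.** Let $f(x,\theta)=x^4/4-\theta x$ on $[-1,1]^2$. The corank is zero. At $\theta^*=0$, however, the exact solution of Opt($\theta$) has gap $|\theta|^{4/3}/4$. Thus (4) can fail at a parameter that is not regular.

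## 8 CONCLUDING REMARKS AND FUTURE WORK

For smooth multi-period SO, quadratic growth at the true parameter suffices for the rate and effort orders previously obtained under strong convexity. For jointly $C^2$ objectives and almost every parameter, the corank of the mixed Hessian determines the optimal worst-case effort exponent.

Our constants are large and have not been optimized, and we report no experiments. Practical tuning of **ZoSA**, the exact logarithmic factors for positive corank, and the benefit of common random numbers remain to be studied.

## SUPPLEMENTARY MATERIAL

### SM.1 Proofs for Section 4

**Proof of Lemma 4.1.** We first show that $\mathbb E\|\bar G_n-\nabla_xf\|^2\le\nu^2n^{-p}$. This is immediate under (G). Under (F), Taylor's theorem gives, uniformly in $(x,\theta)$,

$$\frac{f(x+c_nu,\theta)-f(x-c_nu,\theta)}{2c_n}=u^\top\nabla_xf(x,\theta)+O(c_n^2).$$

The matrix $\mathbb E[uu^\top]$ is the identity, and $\nabla_xf$ is bounded on $\mathcal X\times\Theta$. So one SP draw has bias $O(c_n^2)$ and second moment $O(c_n^{-2})$. The average has mean squared error $O(c_n^4+n^{-1}c_n^{-2})=O(n^{-2/3})$.

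Let $\sigma_l^2$ be the mean squared error of coordinate $l$ of $\bar G_n$, and let $e_l$ be the error of that coordinate of $\widehat G_n$. If $|e_l|>t\sigma_l$, then at least three of the five copies err by more than $t\sigma_l$. This has probability at most $10t^{-6}$. Hence

$$\mathbb E[e_l^4]\le\sigma_l^4\Big(1+\int_1^\infty40t^{-3}\,dt\Big)=21\sigma_l^4.$$

Minkowski's inequality gives $\mathbb E(\sum_le_l^2)^2\le21(\sum_l\sigma_l^2)^2\le21\nu^4n^{-2p}$. ∎

**Proof of Lemma 4.3.** Write $\phi=f(\cdot,\theta^*)$ and drop the index $i$. Fix $Q\in\mathcal C$, with diameter $\delta\le2r$, and let $w^*$ minimize $\phi$ on $Q$. Put $L_Q=0$ if $\phi$ is convex on $Q$, and $L_Q=L$ otherwise. Define

$$a_j=\phi(v_j)-\phi(w^*)-\zeta\delta-L_Q\delta^2/2.$$

The choice of $w_j$ gives $\nabla\phi(v_j)^\top(w_j-w^*)\le\zeta\delta$. Convexity or smoothness gives

$$\nabla\phi(v_j)^\top(w^*-v_j)\le\phi(w^*)-\phi(v_j)+L_Q\delta^2/2.$$

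Adding these yields $\nabla\phi(v_j)^\top(w_j-v_j)\le-a_j$. With $\alpha_j=2/(j+2)$, smoothness then implies

$$a_{j+1}\le(1-\alpha_j)a_j+\alpha_j^2L\delta^2/2.$$

Since $\alpha_0=1$ and $(j+1)(j+3)\le(j+2)^2$, induction gives $a_j\le2L\delta^2/(j+2)$ for $j\ge1$. Therefore

$$\phi(v_Q)\le\min_Q\phi+2r\zeta+8Lr^2/S+L_Q\delta^2/2.$$

Apply this to $Q=R$, and to a cell containing a minimizer of $\phi$ on $R$. That cell has diameter at most $2\sqrt d\,r/b$. Thus some candidate has value at most $\min_R\phi+2r\zeta+(8/S+\chi)Lr^2$.

Each score is a noisy Riemann sum for $\phi(v_Q)-\phi(y_{i+1})$, and the integrand is $Lr^2$-Lipschitz on $[0,1]$. The score therefore errs by at most $r\zeta+Lr^2/(2S)$. Selecting the smallest score loses at most twice this amount, which proves (1). ∎

**Proof of Theorem 4.4.** The decision in period $k$ comes from an update with data size $N>N_k/2$ and estimate $\theta$, where $\mathbb E\|\theta-\theta^*\|^2\le U/N$. We analyze that update.

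*Step 1: deterministic error.* In each case of (i) and (ii), we claim that

$$4^i\ge H\ \text{ and }\ R_i\cap\mathcal X^*\ne\emptyset\quad\Longrightarrow\quad(9/S_i+\chi_i)L\le\mu/16.\tag{5}$$

Use $\lfloor t\rfloor\ge t/2$ for $t\ge1$. If $4^i\ge H_1$, then $S_i\ge288\kappa$, so $9L/S_i\le\mu/32$. If $4^i\ge H_2$, then also $b_i^2\ge64d\kappa$, so $\chi_iL\le\mu/32$. This settles case (i), and the convex case because there $\chi_i=0$.

In the locally convex case, $2r_i\le\rho$ places $R_i$ inside some $\mathbb B(x^*,\rho)$, so $\chi_i=0$. If instead $2r_i>\rho$, then $4^i>N\rho^2/(4D^2)\ge H_2$. This proves (5).

*Step 2: localization.* Let $I$ be the largest $i\in\{0,\dots,J\}$ such that $4^i<H$ or $\zeta_i>\mu r_i/64$. It exists because $H>1$.

Since $r_J\ge D$, we have $R_J=\mathcal X$. Suppose $i>I$ and $R_i$ meets $\mathcal X^*$. Then (1) and (5) give

$$\Delta(y_i,\theta^*)\le\mu r_i^2/8=\mu r_{i-1}^2/2.$$

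By Assumption 4, $R_{i-1}$ meets $\mathcal X^*$. By induction, $R_I$ meets $\mathcal X^*$.

Apply (1) at stage $I$, where the minimum is zero, and at each later stage, where $y_{i+1}\in R_i$. This yields

$$\Delta(y_0,\theta^*)\le\sum_{i=0}^I(4r_i\zeta_i+11Lr_i^2).\tag{6}$$

*Step 3: a pathwise bound.* Let $\xi_i$ be the largest stage-$i$ estimation error measured against $\nabla_xf(\cdot,\theta)$. Put

$$e=L_\Theta\|\theta-\theta^*\|,\qquad W=\sum_{i=0}^J\xi_i^4/r_i^2.$$

Then $\zeta_i\le\xi_i+e$. Considering $\xi_i\le Lr_i$ and $\xi_i>Lr_i$ separately shows that $r_i\xi_i\le Lr_i^2+\xi_i^4/(L^3r_i^2)$. Also,

$$\sum_{i\le I}r_i\le2r_I,\qquad\sum_{i\le I}r_i^2\le\tfrac43r_I^2,\qquad 8r_Ie\le4Lr_I^2+4e^2/L.$$

Hence (6) implies

$$\Delta(y_0,\theta^*)\le24Lr_I^2+4e^2/L+4W/L^3.\tag{7}$$

By the definition of $I$, at least one of $4^I<H$, $e>\mu r_I/128$, and $\xi_I>\mu r_I/128$ holds. Consequently,

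$$r_I^2\le D^2H/N+(128/\mu)^2e^2+(128/\mu)^4W.\tag{8}$$

*Step 4: expectation.* Stage $i$ computes at most $2S_i(1+b_i^d)\le4\cdot2^{i/2}$ estimates. Apply Lemma 4.1 to each, conditionally on the past, and bound the maximum by the sum. This gives $\mathbb E[\xi_i^4]\le84\nu^42^{11i/6}/N^2$. Since $\sum_{i\ge0}2^{-i/6}<10$,

$$\mathbb E[W]\le840\nu^4/(D^2N).$$

Combine this with (7), (8), $\mathbb E[e^2]\le L_\Theta^2U/N$, $\mu\le L$, and $N>N_k/2$. Parts (i) and (ii) follow.

*Step 5: effort.* We have $N2^{-2i/3}\ge1$ for $i\le J$. For $N=1$ this is immediate, and for $N\ge2$ it follows from $2^{2J/3}<(4N)^{1/3}\le N$. Thus $n_i\le2N^{1/p}2^{-2i/3}$, and one update uses at most

$$\sum_{i=0}^J40\cdot2^{i/2}n_i\le800N^{1/p}$$

replications. It performs $O(2^{J/2})=O(N^{1/4})$ linear minimizations. The data size at least doubles between updates, so summing proves (iii). ∎

### SM.2 Proofs for Section 5

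Here $C$ denotes a constant that may change between occurrences. It may depend on the problem and on $\theta^*$, but not on $\theta$, $N$, $T$, $s$, or the level.

**Proof of Lemma 5.1.** Let $\Lambda$ bound $\|\nabla_\theta^2f\|$ on $\mathcal X\times\Theta$. Then $V(\theta)-\Lambda\|\theta\|^2/2$ is an infimum of concave functions, and hence concave.

Alexandrov's theorem [7, Section 6.4] states that a finite convex function on an open convex set has a second-order Taylor expansion at almost every point. At such a point, the inequality defining regularity holds locally. Because $V$ is bounded, it extends to $\Theta$ after increasing $A_0$. The boundary of the convex set $\Theta$ is null, which proves the first claim.

At a regular $\theta^*$, expanding $f$ in $\theta$ gives $A>0$ such that

$$\big|\Delta(x,\theta^*+z)-\Delta(x,\theta^*)-\psi(x)^\top z\big|\le A\|z\|^2\tag{9}$$

whenever $x\in\mathcal X$ and $\theta^*+z\in\Theta$. We now use the argument behind Glaeser's inequality [8].

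Since $\psi$ is bounded and $\theta^*$ is interior, we can increase $A$ so that $z=-\psi(x)/(2A)$ is admissible for every $x$. Nonnegativity of $\Delta$ and (9) give $0\le\Delta(x,\theta^*)-\|\psi(x)\|^2/(4A)$, which is (3).

For any $z$, (3) implies $|\psi(x)^\top z|\le\frac12\Delta(x,\theta^*)+2A\|z\|^2$. Substituting in (9) proves (4). ∎

**Proof of Lemma 5.2.** Take $m=0$ for part (i). At each $x^*\in\mathcal X^*$, the Jacobian $M$ of $\psi$ has $d-m$ linearly independent columns. Write $x=(x',x'')$, where $x'$ collects the corresponding coordinates. Then $\|Mz\|\ge2\alpha\|z'\|-C\|z''\|$ for some $\alpha>0$.

On a small open ball about $x^*$, the Jacobian is within $\alpha$ of $M$. For feasible $x,y$ in this ball, integration along the segment gives

$$\|\psi(x)-\psi(y)\|\ge\alpha\|x'-y'\|-C\|x''-y''\|.\tag{10}$$

Finitely many such balls cover the compact set $\mathcal X^*$. Outside their union, $\Delta(\cdot,\theta^*)\ge\delta$ for some $\delta>0$.

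(i) By (3), $\psi(x^*)=0$. Within the ball about $x^*$, (3) and (10) give $4A\Delta(x,\theta^*)\ge\alpha^2\|x-x^*\|^2$. Outside the balls, $\Delta(x,\theta^*)\ge\delta\operatorname{dist}(x,\mathcal X^*)^2/D^2$. Taking the smallest of finitely many constants gives Assumption 4.

(ii) Write $h=h_\ell$. If $s^2h^2\ge\delta$, there are at most $h^{-d}\le\delta^{-d/2}s^d$ cubes in total. Otherwise the near-optimal set lies in the union of the balls, and $\|\psi\|\le2\sqrt A\,sh$ on it.

Consider two of its points that lie in the same ball and in cubes with the same projection onto the $x''$ coordinates. By (10), their $x'$ coordinates differ by at most $Csh$. For each ball, each of the $h^{-m}$ projections thus accounts for at most $Cs^{d-m}$ cubes. ∎

**Proof of Theorem 5.4.** Part (i) follows from Lemma 5.2(i) and Theorem 4.4.

For (ii), consider one update, condition on its estimate $\theta$, and write $t=\|\theta-\theta^*\|$ and $\gamma=\gamma(m)$. Since $\Delta$ is bounded, it suffices to treat large $T$.

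*Step 1: surrogate accuracy.* Suppose a scalar draw has variance at most $\varsigma^2$. By Chebyshev's inequality, a batch mean errs by more than $2\varsigma/\sqrt n$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-B/8)\le T^{-2}$, conditionally on the past. At most $dT$ scalar medians are computed. Thus all are within these bounds with probability at least $1-d/T$. We work on that event.

Under (G), a level-$i$ increment draw is unbiased and has second moment at most $Ch_i^2$. Its robust estimate at level $\ell$ errs by at most $Ch_\ell^2/(\ell+1)$. Each chain has $\ell$ increments, and $\hat g_Q$ errs by at most $Ch_\ell$. The first-order Taylor remainder on $Q\cap\mathcal X$ is at most $Ch_\ell^2$.

Under (F), the quadratic Taylor polynomial at $z_Q$ is within $Ch_\ell^3$ of $f(\cdot,\theta)$ at the nodes and on $Q\cap\mathcal X$. Its difference from $\hat f_Q$ is a quadratic polynomial of size at most $Ch_\ell^3$ at the nodes. In the variable $(x-z_Q)/h_\ell$, equivalence of norms on quadratic polynomials extends this bound to $Q$.

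In both cases, at every executed level,

$$|\hat f_Q(x)+f_0-f(x,\theta)|\le C_0h_\ell^\beta\qquad(Q\in\mathcal A_\ell,\ x\in Q\cap\mathcal X).\tag{11}$$

Here $f_0=f(z_{[0,1]^d},\theta)$ under (G), and $f_0=0$ under (F).

*Step 2: elimination.* For large $T$, $B\ge2C_0$. By (11), an active cube containing a minimizer of $f(\cdot,\theta)$ is retained. By induction, such a cube is active at every level.

It follows from (11) that the point selected at level $\ell$ has $\Delta(\cdot,\theta)\le2C_0h_\ell^\beta$. Likewise, each retained cube contains a point with $\Delta(\cdot,\theta)\le(B+2C_0)h_\ell^\beta\le2Bh_\ell^\beta$.

*Step 3: affordable levels.* Suppose levels $0,\dots,\ell-1$ have been executed and $h_\ell^\beta\ge\max\{t^2,1/T\}$. Then $\ell+1\le CB$. By (4), each cube retained at a level $i<\ell$ contains a point with

$$\Delta(\cdot,\theta^*)\le4Bh_i^\beta+6At^2\le CBh_i^2.$$

Each cube has at most $2^d$ children, so Lemma 5.2(ii) gives $|\mathcal A_i|\le CB^{d/2}h_i^{-m}$ for all $i\le\ell$. Under (G), the effort through level $\ell$ is at most

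$$CB\sum_{l\le\ell}(l+1)^2h_l^{-4}\sum_{i\le l}|\mathcal A_i|h_i^2\le CB^{4+d/2}h_\ell^{-\max\{4,\,2+m\}}.$$

Under (F), it is at most

$$CB\sum_{l\le\ell}|\mathcal A_l|h_l^{-6}\le CB^{1+d/2}h_\ell^{-6-m}.$$

Both bounds are at most $C_1B^{4+d/2}h_\ell^{-\beta\gamma}$ for some $C_1\ge1$. Define

$$\eta=\max\big\{t^2,\ (C_1B^{4+d/2}/T)^{1/\gamma}\big\}\ge1/T.$$

By induction, every level with $h_\ell^\beta\ge\eta$ is executed.

*Step 4: conclusion.* If $\eta\le1$, the last executed level has $h_\ell^\beta<8\eta$. Step 2 and (4) then bound the true gap of the output by $C\eta$. If $\eta>1$, this bound is trivial.

The choice of $T$ gives $\eta\le t^2+C/N$. The failure event in Step 1 adds at most $C/T\le C/N$ to the expected gap. Averaging over $\theta$ and using $N>N_k/2$ proves the rate. Summing the budgets over the updates proves the effort bound. ∎

### SM.3 Proof of Theorem 6.1

Let $\iota=1$ under (G) and $\iota=0$ under (F), so that $\beta=3-\iota$. We choose deterministic periods $k_1<k_2<\cdots$ recursively and set $\varepsilon_i=i/N_{k_i}<1$.

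The objective is a base function plus a series whose $i$th term depends on $Z_1,\dots,Z_i$. The $Z_i$ are independent, and $Z_i$ is uniform on $\{1,\dots,M_i\}$ with $M_i\ge2^i$. Let $f^{(i-1)}$ denote the truncation after $i-1$ terms. Given $\theta^*$ and $Z_1,\dots,Z_{i-1}$, we arrange the following two properties for all values of the later indices.

**(P1)** There are disjoint sets $E_1,\dots,E_{M_i}$ such that $\Delta(x,\theta^*)\ge\varepsilon_i/24$ for feasible $x\notin E_{Z_i}$.

**(P2)** If $Z_i=j$, the mean outputs under $f$ and $f^{(i-1)}$ differ in norm by at most a function $\Gamma_j(x,\theta)$. For a constant $C$ independent of $i$,
$$\sup_{x,\theta}\frac{T_{k_i}}{M_i}\sum_{j=1}^{M_i}\Gamma_j(x,\theta)^2\le C4^{-i}.$$

*These properties suffice.* Let $P_0$ be the law of the run through period $k_i$ under $f^{(i-1)}$, and let $P_f$ be its law under $f$. When $Z_i=j$, the chain rule for relative entropy gives

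$$\mathrm{KL}(P_0\,\|\,P_f)\le\tfrac12\,\mathbb E_0\sum_{\text{queries }(x,\theta)}\Gamma_j(x,\theta)^2.$$

By Pinsker's inequality, $P_f(x_{k_i}\in E_j)\le P_0(x_{k_i}\in E_j)+\sqrt{\mathrm{KL}(P_0\|P_f)/2}$.

Put $\pi_i(Z,\theta^*)=P_f(x_{k_i}\in E_{Z_i})$. Averaging over the indices, and using disjointness, Jensen's inequality, and (P2), gives

$$\mathbb E_Z[\pi_i(Z,\theta^*)]\le M_i^{-1}+\tfrac12\sqrt C\,2^{-i}\quad\text{for every }\theta^*.$$

This bound is summable. By Tonelli's theorem, some realization of $Z$ satisfies $\int_\Theta\sum_i\pi_i\,d\theta^*<\infty$. For that objective, $\pi_i\to0$ at almost every $\theta^*$. Then (P1) yields

$$N_{k_i}\mathbb E[\Delta(x_{k_i},\theta^*)]\ge i(1-\pi_i)/24\to\infty.$$

*Construction for $m\ge1$.* The supremum of $2+a(m-2\iota)$ over $a\in(0,1/\beta)$ is $\gamma(m)$. Choose $a$ in this interval with $2+a(m-2\iota)>\gamma'$.

Fix a smooth $\Psi:\mathbb R^m\to[0,1]$ that is supported in $(0,1)^m$ and equals one on $[1/3,2/3]^m$. Write $\Psi_Q$ for its rescaling to a cube $Q$.

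Start with $\Pi_0=[0,1]^m$. Divide $\Pi_{i-1}$ into $M_i=\lceil\varepsilon_i^{-a}\rceil^m$ congruent cubes, and call their side $w_i$. Let $Q_i$ be cube number $Z_i$, and let $\Pi_i$ be the concentric cube of side $w_i/3$. With $x'$ the first $d-m$ coordinates and $x''$ the remaining ones, define

$$f(x,\theta)=\tfrac12\|x'-\theta'\|^2-\sum_{i\ge1}\varepsilon_i\Psi_{Q_i}(x'').$$

With the earlier periods fixed, $w_i$ is of order $\varepsilon_i^a$ as $k_i\to\infty$. We can therefore take $k_i$ so large that

$$M_i\ge2^i,\qquad\varepsilon_iw_i^{-\beta}\le2^{-i},\qquad T_{k_i}\varepsilon_i^2w_i^{-2\iota}/M_i\le4^{-i},$$

and, for $i\ge2$, $\varepsilon_iw_i^{-\iota}\le\frac12\varepsilon_{i-1}w_{i-1}^{-\iota}$.

The series converges uniformly together with its derivatives through order $\beta$. Thus the smoothness assumptions hold, and the mixed Hessian has rank $d-m$.

Let $E_j$ be the set where $x''$ is interior to cube number $j$. The series equals $\sum_l\varepsilon_l$ on the nonempty set $\bigcap_l\Pi_l$, and is at most $\sum_{l<i}\varepsilon_l$ outside $E_{Z_i}$. This proves (P1).

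The terms with $l\ge i$ do not change the mean output outside $E_{Z_i}$. Inside it, they change the mean output by at most $C\varepsilon_iw_i^{-\iota}$. The sets $E_j$ are disjoint, so (P2) follows.

*Construction for $m=0$.* Choose $a\in(0,1/2)$ with $1+a(1-\iota)>\gamma'$. Set $\delta_0=1$, $s_0=0$, and

$$\delta_i=\sqrt{\varepsilon_i},\qquad w_i=\delta_i^a,\qquad M_i=2^i,\qquad s_i=\sum_{l=1}^iZ_l\delta_l.$$

Fix a smooth, compactly supported $\Phi$ with $\Phi(t)=t$ on $[-1,1]$. With $\mathbf e$ the first coordinate vector, define

$$g(t)=\sum_{i\ge1}Z_i\delta_iw_i\,\Phi\Big(\frac{t-s_{i-1}}{w_i}\Big),\qquad f(x,\theta)=\tfrac12\|x-\theta\|^2-g\big(\mathbf e^\top(x-\theta)\big).$$

The $i$th term and its first three derivatives are bounded by $CM_i\delta_i^{1-2a}$. Take $k_i$ so large that this bound is at most $2^{-i-2}$ and

$$M_i\delta_i\le\min\{w_i/2,\ \delta_{i-1}/8\},\qquad T_{k_i}(M_i\delta_iw_i^{1-\iota})^2\le4^{-i}.$$

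The last condition can be met because $\delta_i^2w_i^{2(1-\iota)}=\varepsilon_i^{1+a(1-\iota)}$.

Then $g$ is $C^3$ with bounded derivatives, and $|g''|\le1/4$. Hence $f$ is $3/4$-strongly convex in $x$ and has an invertible mixed Hessian. Moreover, $s_\infty=\lim_is_i$ satisfies

$$0\le s_\infty-s_{i-1}\le\tfrac87M_i\delta_i\le\min\{w_i,\ \delta_{i-1}/7\}\quad\text{for all }i\ge1.$$

It follows that $g'(s_\infty)=\sum_iZ_i\delta_i=s_\infty\le1/7$. So the minimizer of $f(\cdot,\theta^*)$ is the feasible point $\theta^*+s_\infty\mathbf e$. Define the disjoint sets

$$E_j=\big\{x:\ |\mathbf e^\top(x-\theta^*)-s_{i-1}-j\delta_i|<\delta_i/2\big\}.$$

A point outside $E_{Z_i}$ is at distance at least $\delta_i/2-\delta_i/7\ge\delta_i/3$ from the minimizer. Its gap is therefore at least $\frac38(\delta_i/3)^2=\varepsilon_i/24$, which proves (P1).

Finally, the terms with $l\ge i$ change the mean output by at most $CM_i\delta_iw_i^{1-\iota}$ everywhere, which proves (P2). ∎
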